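\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage[sc,center,compact,noindentafter,medium]{titlesec}
\usepackage[onehalfspacing,nodisplayskipstretch]{setspace}
\newtheorem{theorem}{\normalfont\scshape Theorem}[section]
\newtheorem{lemma}{\normalfont\scshape Lemma}[section]
\newtheorem{remark}{\normalfont\scshape Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1: }}
\newcommand{\bib}{\smallskip\noindent}

\begin{document}

\begin{center}
{\LARGE\textsc{the worst-case size of wald tests in the\\ stationary ergodic acd model}}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
Abstract
\end{center}

Cavaliere, Mikosch, Rahbek and Vilandt (2023) point out that the asymptotic theory of Engle and Russell (1998) for the ACD(1,1) model overlooks the randomness of the number $n(T)$ of durations in $[0,T]$, and they restore it for durations with finite mean. We ask how wrong the usual Wald test can be when the mean may be infinite and the innovations may be dependent. We assume strict stationarity and ergodicity, innovations with conditional mean one and bounded conditional variance, and a nonsingular score covariance. Then the local QMLE is $\sqrt{n(T)}$-consistent, and the Wald statistic for $k$ restrictions satisfies an explicit asymptotic tail bound that is free of nuisance parameters. For example, rejecting when $|t|>3.32$ gives asymptotic size at most 5\%. The bound has the order of the $\chi^2_{k+4}$ tail. At every parameter value with $\alpha+\beta\geq1$ and $\beta<1$, this order is attained by some innovation process along a sequence of time spans. Up to constant factors, the random sample size thus costs four degrees of freedom in the worst case.

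\section{Introduction}

\textsc{The autoregressive conditional duration} (ACD) model of Engle and Russell (1998, hereafter ER) describes the waiting times $x_i=t_i-t_{i-1}$ between events by
\begin{equation}\label{eq:model}
x_i=\psi_i\varepsilon_i,\qquad \psi_i=\omega_0+\alpha_0x_{i-1}+\beta_0\psi_{i-1},
\end{equation}
where the innovations $\varepsilon_i>0$ have conditional mean one. Events are recorded over a fixed span $[0,T]$, with $t_0=0$, so the sample size $n(T)=\max\{n:t_n\leq T\}$ depends on the durations. The quasi maximum likelihood estimator (QMLE) $\hat\theta_T$ of $\theta_0=(\omega_0,\alpha_0,\beta_0)'$ maximizes $L_{n(T)}$, where
\[
L_n(\theta)=-\sum_{i=1}^n\tilde\ell_i(\theta),\qquad
\tilde\ell_i(\theta)=\log\tilde\psi_i(\theta)+\frac{x_i}{\tilde\psi_i(\theta)},
\]
and $\tilde\psi_i(\theta)$ is the recursion in (\ref{eq:model}) run at $\theta=(\omega,\alpha,\beta)'$ from fixed nonnegative initial values. For a $k\times3$ matrix $R$ of rank $k$, the Wald statistic under the null is
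\begin{equation}\label{eq:wald}
W_T=n(T)\,(\hat\theta_T-\theta_0)'R'\big(R\hat\Omega_I^{-1}\hat\Omega_S\hat\Omega_I^{-1}R'\big)^{-1}R(\hat\theta_T-\theta_0).
\end{equation}
Here $\hat\Omega_I$ and $\hat\Omega_S$ are the sample averages of $\partial^2\tilde\ell_i$ and $\partial\tilde\ell_i\partial\tilde\ell_i'$ at $\hat\theta_T$. For $k=1$, $W_T$ is the square of the robust $t$-ratio.

ER justify $\chi^2_k$ critical values by appealing to Lee and Hansen (1994), who allow stationary ergodic innovations and $\alpha_0+\beta_0\geq1$. Cavaliere, Mikosch, Rahbek and Vilandt (2023, hereafter CMRV) observe that this theory needs a deterministic sample size. They close the gap when $\alpha_0+\beta_0<1$, in which case $n(T)/T$ has a positive limit. For i.i.d.\ innovations, Cavaliere et al.\ (2024, 2025a, 2025b) go on to treat infinite means, and find slower rates and, in some cases, mixed normal limits.

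The closest result without any condition on the limiting behaviour of $n(T)$ appears to be that of Striaukas and Roth (2026). In an ACD model with many covariates, they give a conservative confidence interval that is wider than the usual one by a logarithmic factor. Some unbounded factor may seem unavoidable. The score is a martingale and $n(T)+1$ is a stopping time, and by the law of the iterated logarithm a self-normalized martingale can be stopped at arbitrarily large values; see Robbins (1970) and Delattre and Ga\"iffas (2010, Remark 8).

This leaves open what can be said in the generality that ER intended. Is $W_T$ even bounded in probability? If so, is there one critical value that works for all stationary ergodic innovations, and how large must it be?

In this note we show, under Assumption A below, that fixed critical values do exist, and we determine the worst-case tail up to constants that depend only on $k$:
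\begin{equation}\label{eq:headline}
\sup_{\{\varepsilon_i\}}\ \limsup_{T\to\infty}\PP(W_T>w)\ \asymp\ \PP(\chi^2_{k+4}>w),\qquad w>0,
\end{equation}
whenever $\alpha_0+\beta_0\geq1$ and $\beta_0<1$. The upper bound is explicit. It needs no moment of the durations, no tail index and no mixing condition.

The reason is that a stationary clock cannot wait for the iterated logarithm. Compare the number of events in $[0,T]$ with the number in $[-T,0]$. We show that either exceeds $K$ times the other with probability at most $1/K$, for every $T$ and every stationary sequence of durations. The second count is determined before sampling starts, so the order of magnitude of the sample size cannot be chosen in view of the score. Informally, at threshold $w$ the clock retains a choice among about $w$ logarithmic scales, and each scale offers about $w$ nearly independent chances of an exceedance. The resulting factor $w^2$ accounts for the four degrees of freedom in (\ref{eq:headline}).

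\section{Main results}

Let $\F_i=\sigma(y_j:j\leq i)$ for some strictly stationary ergodic sequence $\{y_i\}_{i\in\mathbb Z}$. We call a sequence \emph{stationary and adapted} if its $i$th term is a fixed measurable function of $(y_i,y_{i-1},\ldots)$. For $w\geq k$ define
\begin{align}
m_k(w)&=\sum_{n=1}^\infty\frac{w^n}{n\cdot k(k+2)\cdots(k+2n-2)},\label{eq:m}\\
H_k(w)&=\PP(\chi^2_k>w)+\frac{2+\log\big((1+w)\,m_k(w)\big)}{m_k(w)}.\label{eq:H}
\end{align}
We begin with a general lemma. It plays the role of Lemma 2.1 in CMRV, but has no counterpart of their condition that $n(T)/T$ converge to a positive constant.

\begin{lemma}\label{lem:main}
Let $\{(x_i,\zeta_i)\}$ be stationary and adapted, with $\zeta_i\in\mathbb R^k$, and assume:

\smallskip
\begin{tabular}{ll}
(C.1) & $0<x_i<\infty$ a.s.,\\
(C.2) & $\E[\zeta_i|\F_{i-1}]=0$ and $\E[\zeta_i\zeta_i']=I_k$.
\end{tabular}

\smallskip\noindent
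Put $Z_n=\sum_{i=1}^n\zeta_i$ and $n(T)=\max\{n:x_1+\cdots+x_n\leq T\}$. Then, for $w\geq k$,
\[
\limsup_{T\to\infty}\PP\big(\|Z_{n(T)}\|^2\geq w\,n(T)\big)\leq H_k(w).
\]
Moreover, $H_k(w)\sim\frac14k(k+2)\,\PP(\chi^2_{k+4}>w)$ as $w\to\infty$.
\end{lemma}

For the ACD model, write $A_i=\beta_0+\alpha_0\varepsilon_i$, so that $\psi_{i+1}=\omega_0+A_i\psi_i$. When $\E[\log A_i]<0$, the stationary solution is
\begin{equation}\label{eq:series}
\psi_i=\omega_0\sum_{n\geq0}A_{i-1}\cdots A_{i-n},
\end{equation}
and we take the data to be generated by it. Let
\[
\psi_i(\theta)=\frac{\omega}{1-\beta}+\alpha\sum_{j\geq1}\beta^{j-1}x_{i-j},\qquad
D_i=\partial\log\psi_i(\theta_0),\qquad \xi_i=(\varepsilon_i-1)D_i,
\]
and let $\Omega_I=\E[D_iD_i']$ and $\Omega_S=\E[\xi_i\xi_i']$. These moments are shown to be finite in the appendix.

\medskip\noindent\textsc{Assumption A.} \emph{(i) $\{\varepsilon_i\}$ is positive, stationary and adapted, with $\E[\varepsilon_i|\F_{i-1}]=1$ and $\E[\varepsilon_i^2|\F_{i-1}]\leq C$ a.s.\ for a constant $C$. (ii) $\omega_0,\alpha_0>0$, $0<\beta_0<1$ and $\E[\log A_i]<0$. (iii) $\Omega_S$ is nonsingular.}

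\medskip
As in CMRV, the estimator is local: $\hat\theta_T$ maximizes $L_{n(T)}$ over a sufficiently small fixed closed ball $\Theta_0$ centred at $\theta_0$. Any consistent root of the likelihood equation equals it with probability tending to one.

\begin{theorem}\label{thm:upper}
Under Assumption A, as $T\to\infty$, $\hat\theta_T\to\theta_0$ a.s.\ and $n(T)^{1/2}(\hat\theta_T-\theta_0)=O_p(1)$. Furthermore,
\[
\limsup_{T\to\infty}\PP(W_T>w)\leq H_k(w)\qquad\text{for all }w>k.
\]
In particular, the left side is at most $C_k\PP(\chi^2_{k+4}>w)$ for all $w>0$, where $C_k$ depends only on $k$.
\end{theorem}

The next result shows that the order of this bound cannot be improved at any parameter value that gives an infinite mean.

\begin{theorem}\label{thm:lower}
Let $\omega_0,\alpha_0>0$, $0<\beta_0<1$ and $\alpha_0+\beta_0\geq1$, and fix $R$. There is an innovation sequence that takes finitely many values, satisfies Assumption A, and has
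\[
\limsup_{T\to\infty}\PP(W_T>w)\geq c_k\,\PP(\chi^2_{k+4}>w)\qquad\text{for all }w>0,
\]
where $c_k>0$ depends only on $k$. If $\alpha_0+\beta_0>1$, the sequence can be chosen so that, in addition, $\mathrm{Var}(\varepsilon_i|\F_{i-1})\geq c$ and $\E[\log A_i|\F_{i-1}]\leq-c$ a.s.\ for some $c>0$.
\end{theorem}

\begin{remark}
Evaluating (\ref{eq:m})--(\ref{eq:H}) and rounding upwards gives the following critical values, valid under Assumption A. The usual $\chi^2_k$ values are in parentheses.
\begin{center}\upshape
\begin{tabular}{lccc}
\hline
level & $k=1$ & $k=2$ & $k=3$\\ \hline
5\% & 11.0 (3.84) & 14.5 (5.99) & 17.0 (7.81)\\
1\% & 15.0 (6.63) & 18.5 (9.21) & 21.5 (11.34)\\ \hline
\end{tabular}
\end{center}
For instance, $m_1(11)\approx206.7$ and $H_1(11)\approx0.048$. Hence the estimate plus or minus $3.32$ robust standard errors has asymptotic coverage at least 95\%. This interval is $1.7$ times as long as the usual one, for every $T$.
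\end{remark}

\begin{remark}
If $\alpha_0+\beta_0<1$, then $\E[x_i]<\infty$, the ratio $\rho_T$ in the proof of Lemma \ref{lem:main} tends to one, and $W_T\overset{d}{\to}\chi^2_k$, in agreement with CMRV. If $\alpha_0+\beta_0\geq1$, the two theorems show that the smallest critical value valid at level $p$ throughout Assumption A exceeds the $\chi^2_k$ value by $4\log\log(1/p)+O(1)$ as $p\to0$. The worst-case size of the usual test at nominal level $p$ is then of order $p\log^2(1/p)$. For $\alpha_0+\beta_0>1$, these conclusions persist under the uniform condition on $\E[\log A_i|\F_{i-1}]$ used by Lee and Hansen (1994) and ER. For $\alpha_0+\beta_0=1$, our example does not satisfy that condition.
\end{remark}

\begin{remark}
The constants $c_k$ and $C_k$ do not match, and $c_k$ is small. Theorem \ref{thm:lower} therefore settles the order of the tail, but does not show that the tabulated values are the best possible at 5\% or 1\%. Lemma \ref{lem:main} makes no use of the ACD recursion, so the same values apply to any estimator in a stationary ergodic duration model that has an expansion of the form (\ref{eq:linear}) below, with martingale difference scores and consistent standard errors.
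\end{remark}

\section*{References}

\bib\textsc{Calder\'on, A.P.} (1968) Ergodic theory and translation-invariant operators. \emph{Proceedings of the National Academy of Sciences}, 59:349--353.

\bib\textsc{Cavaliere, G., Mikosch, T., Rahbek, A. and Vilandt, F.} (2023) Asymptotics for the generalized autoregressive conditional duration model. arXiv preprint, July 2023.

\bib\textsc{Cavaliere, G., Mikosch, T., Rahbek, A. and Vilandt, F.} (2024) Tail behavior of ACD models and consequences for likelihood-based estimation. \emph{Journal of Econometrics}, 238:105613.

\bib\textsc{Cavaliere, G., Mikosch, T., Rahbek, A. and Vilandt, F.} (2025a) A comment on: ``Autoregressive conditional duration: a new model for irregularly spaced transaction data''. \emph{Econometrica}, 93:719--729.

\bib\textsc{Cavaliere, G., Mikosch, T., Rahbek, A. and Vilandt, F.} (2025b) Beyond the mean: limit theory and tests for infinite-mean autoregressive conditional durations. arXiv:2505.06190.

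\bib\textsc{Darling, D.A. and Erd\H{o}s, P.} (1956) A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Mathematical Journal}, 23:143--155.

\bib\textsc{Delattre, S. and Ga\"iffas, S.} (2010) Nonparametric regression with martingale increment errors. arXiv:1010.6209.

\bib\textsc{Engle, R.F. and Russell, J.R.} (1998) Autoregressive conditional duration: a new model for irregularly spaced transaction data. \emph{Econometrica}, 66:1127--1162.

\bib\textsc{Helland, I.S.} (1982) Central limit theorems for martingales with discrete or continuous time. \emph{Scandinavian Journal of Statistics}, 9:79--94.

\bib\textsc{Jensen, S.T. and Rahbek, A.} (2004) Asymptotic inference for nonstationary GARCH. \emph{Econometric Theory}, 20:1203--1226.

\bib\textsc{Lee, S. and Hansen, B.} (1994) Asymptotic theory for the GARCH(1,1) quasi-maximum likelihood estimator. \emph{Econometric Theory}, 10:29--52.

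\bib\textsc{Pickands, J.} (1969) Upcrossing probabilities for stationary Gaussian processes. \emph{Transactions of the American Mathematical Society}, 145:51--73.

\bib\textsc{Ranga Rao, R.} (1962) Relations between weak and uniform convergence of measures with applications. \emph{Annals of Mathematical Statistics}, 33:659--680.

\bib\textsc{Robbins, H.} (1970) Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41:1397--1409.

\bib\textsc{Striaukas, J. and Roth, J.G.} (2026) Inference for sparse autoregressive conditional duration models with possibly infinite mean. arXiv:2612.44858.

\appendix
\section*{Appendix}
\section{Proofs}

We use the martingale functional central limit theorem (FCLT) in the following form; see Helland (1982, Section 3). Sum a martingale difference array up to stopping times that increase with $u\geq0$. If, for each $u$, the accumulated conditional covariances tend to $uI_k$ and the conditional Lindeberg sums tend to zero, both in probability, then the sums converge weakly to a standard Brownian motion. Below, $B$ denotes such a motion in $\mathbb R^k$.

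\subsection{Proof of Lemma \ref{lem:main}}

\step{Forward and backward counts}Define $t_j$ for all $j\in\mathbb Z$ by $t_0=0$ and $t_j-t_{j-1}=x_j$. By the ergodic theorem, $t_j\to\pm\infty$ as $j\to\pm\infty$. Let
\[
\nu_j^+=\#\{i:t_j\leq t_i\leq t_j+T\},\qquad \nu_j^-=\#\{i:t_j-T\leq t_i\leq t_j\},\qquad \rho_T=\nu_0^+/\nu_0^-.
\]
The pairs $(\nu^+_j,\nu^-_j)$ are stationary in $j$. The count $\nu_0^+=n(T)+1$ is a stopping time, $\nu_0^-$ is $\F_0$-measurable, and both tend to infinity a.s.\ as $T\to\infty$. We claim that for all $T,K>0$,
\begin{equation}\label{eq:cover}
\PP(\rho_T>K)\leq1/K,\qquad \PP(\rho_T<1/K)\leq1/K.
\end{equation}

The proof is a covering argument of the kind used for maximal inequalities, transferred to a stationary sequence as in Calder\'on (1968). Fix integers $N,M$ and let $\mathcal D=\{1\leq j\leq N:K\nu_j^-<\nu_j^+\leq M\}$. Select the largest element of $\mathcal D$. Then repeatedly select the largest element whose event time is more than $T$ below that of the last one selected. Call the selected set $\mathcal S$.

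The intervals $[t_j-T,t_j]$, $j\in\mathcal S$, cover $\{t_i:i\in\mathcal D\}$. The intervals $[t_j,t_j+T]$, $j\in\mathcal S$, are disjoint and contain only points $t_i$ with $1\leq i\leq N+M$. Therefore
\[
K\,\#\mathcal D\leq K\sum_{j\in\mathcal S}\nu_j^-\leq\sum_{j\in\mathcal S}\nu_j^+\leq N+M.
\]
Take expectations, divide by $N$, and let first $N$ and then $M$ tend to infinity. This gives the first bound in (\ref{eq:cover}). Reversing time gives the second.

\step{Brownian limit}Write $\nu=\nu_0^-$ and $B_T(u)=\nu^{-1/2}Z_{\lfloor u\nu\rfloor}$. Since $\nu$ is $\F_0$-measurable, $\{\nu^{-1/2}\zeta_i\}_{i\geq1}$ is a martingale difference array. Since $\nu\to\infty$ a.s., the conditions of the FCLT follow from the ergodic theorem, applied to $\E[\zeta_i\zeta_i'|\F_{i-1}]$ and to $\E[\|\zeta_i\|^21\{\|\zeta_i\|>M\}|\F_{i-1}]$ for each fixed $M$. Hence $B_T\overset{w}{\to}B$.

By (\ref{eq:cover}), every sequence $T\to\infty$ has a subsequence along which $(B_T,\rho_T)\overset{w}{\to}(B,\rho)$, where $0<\rho<\infty$ and $\rho$ satisfies (\ref{eq:cover}). Along it,
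\[
\|Z_{n(T)}\|^2/n(T)\overset{d}{\to}\|B(\rho)\|^2/\rho .
\]

Fix $u$, and reweight $\PP$ by uniformly bounded nonnegative $\F_{\lfloor u\nu\rfloor}$-measurable variables whose means are bounded away from zero. This changes neither the conditional moments of the increments after time $\lfloor u\nu\rfloor$ nor convergence in probability. So the FCLT still applies to $B_T(u+\cdot)-B_T(u)$. Both $\rho_T\wedge u$ and $\{B_T(v)\}_{v\leq u}$ are $\F_{\lfloor u\nu\rfloor}$-measurable. Taking bounded continuous functions of them as weights, we find that $B(u+\cdot)-B(u)$ is independent of $\sigma(B(v),\rho\wedge v:v\leq u)$. Thus $B$ is a Brownian motion, and $\rho$ a stopping time, for the right-continuous version of this filtration.

\step{Bound for the limit}We pass to logarithmic time, as in Darling and Erd\H{o}s (1956). The process $Y_s=e^{-s}\|B(e^s)\|^2$ has $\chi^2_k$ marginals and generator $2y\partial^2+(k-y)\partial$. The entire function $m=m_k$ is increasing on $[0,\infty)$, and comparing coefficients shows that $2ym''+(k-y)m'=1$. Also $m(w)\geq1$, because $w\geq k$. Put
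\[
s_0=-\log m(w)\leq0,\qquad \sigma=\log\rho,\qquad \tau=\inf\{s\geq s_0:Y_s\geq w\}.
\]
By (\ref{eq:cover}), $\PP(\sigma<s_0)\leq1/m(w)$ and $\E[\sigma^+]\leq1$.

By It\^o's formula, $m(Y_{s\wedge\tau}\wedge w)-(s\wedge\tau)$ is a martingale for $s\geq s_0$. We stop it at $\sigma\vee s_0$. On the event $\{\sigma\geq s_0,\,Y_\sigma\geq w\}$ we have $\tau\leq\sigma$, so
\begin{align*}
m(w)\,\PP(\sigma\geq s_0,\,Y_\sigma\geq w)&\leq\E[m(\chi^2_k\wedge w)]+\E[(\sigma-s_0)^+]\\
&\leq\E[m(\chi^2_k\wedge w)]+\log m(w)+1 .
\end{align*}

Let $g_k$ be the $\chi^2_k$ density. Since $y^ng_k(y)=k(k+2)\cdots(k+2n-2)\,g_{k+2n}(y)$,
\[
\E[m(\chi^2_k\wedge w)]=m(w)\PP(\chi^2_k>w)+\sum_{n\geq1}n^{-1}\PP(\chi^2_{k+2n}\leq w).
\]
If $\Pi$ is Poisson with mean $w/2$, then $\PP(\chi^2_{k+2n}\leq w)\leq\PP(\chi^2_{2n}\leq w)=\PP(\Pi\geq n)$. The last sum is therefore at most
\[
\E\Big[\sum_{n=1}^{\Pi}n^{-1}\Big]\leq\E[\log(1+2\Pi)]\leq\log(1+w).
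\]
Adding $\PP(\sigma<s_0)$ gives $\PP(Y_\sigma\geq w)\leq H_k(w)$. The first assertion follows by the portmanteau theorem.

\step{Order of the bound}The differential equation gives $m'(y)=\PP(\chi^2_k\leq y)/(2yg_k(y))$. Hence $m(w)\sim1/(wg_k(w))$ and $\log m(w)\sim w/2$. It follows that
\[
H_k(w)\sim\tfrac12w^2g_k(w)=\tfrac12k(k+2)g_{k+4}(w)\sim\tfrac14k(k+2)\PP(\chi^2_{k+4}>w).\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm:upper}}

We need an expansion of the estimator that holds almost surely, so that it can be evaluated at $n(T)$. The ratio bounds below adapt those of Lee and Hansen (1994) and Jensen and Rahbek (2004). Let $\ell_i(\theta)=\log\psi_i(\theta)+x_i/\psi_i(\theta)$, and let $C$ denote a generic constant.

\step{Moment bounds}Iterating (\ref{eq:model}) and using $\beta_0^n\psi_{i-n}\overset{p}{\to}0$ gives $\psi_i=\psi_i(\theta_0)$. So the weights
\[
\pi_{i0}=\frac{\omega_0}{(1-\beta_0)\psi_i},\qquad \pi_{ij}=\frac{\alpha_0\beta_0^{j-1}x_{i-j}}{\psi_i}\quad(j\geq1)
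\]
sum to one, and
\[
\sum_{j>n}\pi_{ij}\leq\beta_0^n\psi_{i-n}/\psi_i\leq\prod_{j=1}^n(\beta_0/A_{i-j}).
\]
By Assumption A(i) and the Paley--Zygmund inequality, $\PP(\varepsilon_i>1/2|\F_{i-1})$ is bounded away from zero. Hence $\E[\beta_0/A_i|\F_{i-1}]\leq\kappa$ for a constant $\kappa<1$. For fixed $\lambda\in(1,1/\kappa)$, the $\F_{i-1}$-measurable variable $G_i=\sum_j\pi_{ij}\lambda^j\geq1$ is therefore integrable.

We have $\psi_i(\theta)/\psi_i=\sum_j\pi_{ij}b_j(\theta)$, where
\[
b_0(\theta)=\frac{\omega(1-\beta_0)}{\omega_0(1-\beta)},\qquad b_j(\theta)=\frac{\alpha}{\alpha_0}\Big(\frac{\beta}{\beta_0}\Big)^{j-1}\quad(j\geq1).
\]
If $\Theta_0$ is small enough, then on $\Theta_0$ we have $b_j\geq\lambda^{-j/6}/C$, while $b_j$ and its first two derivatives are bounded by $C\lambda^{j/6}$. By Jensen's inequality, $\psi_i/\psi_i(\theta)$ and $\|\partial^l\psi_i(\theta)\|/\psi_i$, $l\leq2$, are all bounded by $CG_i^{1/6}$. Consequently,
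\[
\sup_{\theta\in\Theta_0}\big(\|\partial\ell_i(\theta)\|^2+\|\partial^2\ell_i(\theta)\|\big)\leq C(1+\varepsilon_i)^2G_i,
\]
and the right side is integrable.

By the uniform ergodic theorem (Ranga Rao, 1962), the averages of $\partial^2\ell_i$ and $\partial\ell_i\partial\ell_i'$ converge a.s., uniformly on $\Theta_0$, to their expectations, which are continuous in $\theta$. At $\theta_0$ these equal $\Omega_I$ and $\Omega_S$, and $\partial\ell_i(\theta_0)=-\xi_i$ is a martingale difference. Since $\Omega_S\leq C\Omega_I$, the matrix $\Omega_I$ is nonsingular. We shrink $\Theta_0$ so that $\E[\partial^2\ell_i(\theta)]$ is positive definite on it.

\step{Initial values}The difference $\tilde\psi_i(\theta)-\psi_i(\theta)=\beta^{i-1}(\tilde\psi_1(\theta)-\psi_1(\theta))$ and its first two derivatives decay geometrically, uniformly on $\Theta_0$. Both versions are bounded away from zero. Almost surely, $\varepsilon_i$ and $G_i$ are $o(i)$, by integrability. Also $\log\psi_i=o(i)$, by the recursion $\psi_{i+1}=\omega_0+A_i\psi_i$ and the fact that $n^{-1}\sum_{j\leq n}\log A_j$ has a negative limit. So replacing $\ell_i$ by $\tilde\ell_i$ changes the gradient, its outer product and the Hessian by terms that are a.s.\ summable, uniformly on $\Theta_0$.

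\step{Expansion}Almost surely, for large $n$, $n^{-1}L_n$ is strongly concave on $\Theta_0$ with a modulus independent of $n$, and its gradient at $\theta_0$ tends to zero. Its maximizer is thus unique, converges to $\theta_0$ and is eventually interior. We expand the first-order condition and use $n(T)\to\infty$ a.s. This gives $\hat\theta_T\to\theta_0$, $\hat\Omega_I\to\Omega_I$, $\hat\Omega_S\to\Omega_S$ and
\begin{equation}\label{eq:linear}
n(T)^{1/2}(\hat\theta_T-\theta_0)=\big(\Omega_I^{-1}+o(1)\big)\,n(T)^{-1/2}\sum_{i=1}^{n(T)}\xi_i+o(1),
\end{equation}
all almost surely. Lemma \ref{lem:main}, applied to $\Omega_S^{-1/2}\xi_i$, shows that (\ref{eq:linear}) is $O_p(1)$. Hence
\begin{equation}\label{eq:WZ}
W_T=\frac{\|Z_{n(T)}\|^2}{n(T)}+o_p(1),\qquad\text{with}\quad
\zeta_i=\big(R\Omega_I^{-1}\Omega_S\Omega_I^{-1}R'\big)^{-1/2}R\Omega_I^{-1}\xi_i .
\end{equation}
A second application of the lemma, together with the continuity of $H_k$, completes the proof. \hfill$\square$

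\subsection{Proof of Theorem \ref{thm:lower}}

We first find a rule that stops a Brownian motion when its recent increments are unusually large. We then build an ACD process whose clock stalls whenever this rule, applied to the score, says stop.

\begin{lemma}\label{lem:rule}
There are $w_0$ and $c>0$, depending only on $k$, with the following property. For each $w\geq w_0$ there is a finite family $\mathcal I$ of intervals $[s,t]\subset[1/4,5/8]$ such that, with
\[
\tau_w(B)=\min\big\{t:\ \|B(t)-B(s)\|^2>(w+1)(t-s)\text{ for some }[s,t]\in\mathcal I\big\},
\]
$\min\emptyset=\infty$, and $V$ uniform on $[0,1]$ and independent of $B$,
\begin{equation}\label{eq:reward}
\PP\big(V<\tau_w<\infty,\ \|B(\tau_w)-B(V)\|^2>w(\tau_w-V)\big)\geq c\,\PP(\chi^2_{k+4}>w).
\end{equation}
\end{lemma}

\noindent\textsc{Proof.} We use a double sum argument in the manner of Pickands (1969). Let $X,X^*$ be independent standard normal vectors in $\mathbb R^k$, and let $Y=\gamma X+(1-\gamma^2)^{1/2}X^*$ with $0\leq\gamma\leq1$. If $z^2\geq2k$, the logarithmic derivative of the density of $\|X\|$ is at most $-z/2$ on $[z,\infty)$. Hence $\PP(\|X\|>z+d\mid\|X\|>z)\leq e^{-zd/2}$ for $d\geq0$. The event $\|Y\|>z$ requires $\|X\|>z+(1-\gamma)z/2$ or $\|X^*\|^2>(1-\gamma)z^2/8$. As $\E[\exp(\|X^*\|^2/4)]=2^{k/2}$, we obtain
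\begin{equation}\label{eq:pair}
\PP\big(\|Y\|>z\ \big|\ \|X\|>z\big)\leq(1+2^{k/2})\,e^{-(1-\gamma)z^2/32}.
\end{equation}

Let $K$ be a large constant, $q=\lfloor w/K\rfloor$ and $J=\lfloor w/200\rfloor$. For $1\leq l\leq J$, let $\mathcal I_l$ consist of the intervals $[s,t]$ with
\[
s,t\in(16^{-l}/q)\mathbb Z,\qquad 1/4\leq s\leq1/2,\qquad 16^{-l}\leq t-s\leq2\cdot16^{-l}.
\]
Then $16^lq^2/4\leq\#\mathcal I_l\leq16^lq^2$. Put $\mathcal I=\bigcup_l\mathcal I_l$. For $I=[s,t]$, let $E_I$ be the event $\|B(t)-B(s)\|^2>(w+1)(t-s)$.

The normalized increments over $I$ and $I'$ have correlation $\gamma=|I\cap I'|/(|I||I'|)^{1/2}$. If the two intervals are disjoint or have different values of $l$, then $\gamma\leq1/2$. Otherwise, let their endpoints differ by $i$ and $j$ grid steps. Then
\[
2(1-\gamma)=\int\Big(\frac{1_I}{|I|^{1/2}}-\frac{1_{I'}}{|I'|^{1/2}}\Big)^2\geq\frac{|I\triangle I'|}{2\cdot16^{-l}}=\frac{|i|+|j|}{2q}.
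\]
By (\ref{eq:pair}) with $z^2=w+1$,
\[
\sum_{I'\neq I}\PP(E_{I'}|E_I)\leq(1+2^{k/2})\Big(\sum_{(i,j)\neq(0,0)}e^{-K(|i|+|j|)/128}+2w^216^Je^{-w/64}\Big).
\]
Since $(\log16)/200<1/64$, this is at most $1/4$ if first $K$ and then $w_0$ are chosen large.

Fix $I=[s,t]$ and $v\in[s-|I|/w,s)$. Given $E_I$, the inner product of $B(s)-B(v)$ and $B(t)-B(s)$ is nonnegative with probability $1/2$. So, with conditional probability at least $1/4$, it is nonnegative and no other $E_{I'}$ occurs. In that case $\tau_w=t$ and
\[
\|B(t)-B(v)\|^2\geq\|B(t)-B(s)\|^2>(w+1)|I|\geq w(t-v).
\]
These events are disjoint for different $I$. The left side of (\ref{eq:reward}) is thus at least
\[
\sum_{I\in\mathcal I}\frac{|I|}{4w}\,\PP(\chi^2_k>w+1)\geq\frac{Jq^2}{16w}\,\PP(\chi^2_k>w+1),
\]
which has the order of $w^2\PP(\chi^2_k>w)$, and hence of $\PP(\chi^2_{k+4}>w)$. \hfill$\square$

\medskip
For the rest of the proof we drop the subscript from $\omega_0,\alpha_0,\beta_0$.

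\step{Two innovation laws}Let $\{\eta_i\}$ be i.i.d.\ with mean one and two values $0<a<1<b$, chosen so that
\[
\kappa_0=\E[(\beta+\alpha\eta_i)^{3/4}]<1.
\]
This is possible because the expectation tends to $\beta^{3/4}$ as $a\to0$ and $b\to\infty$. By Jensen's inequality, $\E[\log(\beta+\alpha\eta_i)]<0$. Let $\eta_i^*=1+\vartheta(\eta_i-1)$. We choose $\vartheta\in[0,1)$ so that:

\smallskip\noindent
(S) \emph{Starting from any conditional mean of at least $\omega$, the sum of $d$ consecutive durations driven by $\{\eta_i^*\}$ exceeds $a\omega d^2/4$ with probability tending to one as $d\to\infty$, uniformly in the starting value.}

\smallskip
If $\alpha+\beta=1$, take $\vartheta=0$. The $j$th duration is then at least $j\omega$, and (S) holds.

If $\alpha+\beta>1$, put $A_i^*=\beta+\alpha\eta_i^*$. The function $\vartheta\mapsto\E[\log A_i^*]$ is continuous, positive at $0$ and negative at $1$. At its largest zero, $\E[(A_i^*)^{1/3}]>1$ by Jensen's inequality. We take $\vartheta$ slightly larger than this zero, so that
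\begin{equation}\label{eq:star}
\E[\log A_i^*]<0,\qquad \E[(A_i^*)^{1/3}]>1 .
\end{equation}
Choose $h$ with $\E[(A_i^*)^{1/3}]^h>h+1$. A product of $h$ of the $A_i^*$ takes at most $h+1$ values. So one value $v$ has probability greater than $v^{-1/3}$, and necessarily $v>1$. With $j=\lceil2\log d/\log v\rceil$, a product of $jh$ of the $A_i^*$ is at least $d^2$ with probability at least $v^{-1/3}d^{-2/3}$. The first $d-1$ innovations contain of the order of $d/\log d$ disjoint groups of length $jh$. With probability tending to one, some group has product at least $d^2$, and the next duration is then at least $a\omega d^2$. This proves (S).

\step{Marked processes}The filtration will be $\F_i=\sigma(U_1,U_2,\ldots;\,\eta_j,j\leq i)$. The phases $U_r$ are independent of each other and of $\{\eta_i\}$, and $U_r$ is uniform on $\{0,\ldots,N_r-1\}$, for distinct primes $N_r$ chosen below. We take $y_i=(\eta_i,(U_r+i\bmod N_r)_{r\geq1})$. This sequence is ergodic, being the product of an i.i.d.\ sequence and an ergodic rotation.

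Let $\Lambda=(\alpha+\beta)^{3/4}$, and fix $\delta>0$ so small that
\begin{gather}
3\delta<\min\{\PP(\eta_i=a),\PP(\eta_i=b)\},\qquad \kappa_0(\Lambda/\kappa_0)^\delta<1,\label{eq:delta1}\\
\E[\log(\beta+\alpha\eta_i)]+\delta\log\frac{\beta+\alpha b}{\beta+\alpha a}<0.\label{eq:delta2}
\end{gather}
Consider a random set $M\subset\mathbb Z$ of marked indices whose indicators are stationary and adapted, with $\{i\in M\}\in\F_{i-1}$ and $\PP(0\in M)\leq\delta$. Put $\varepsilon_i=\eta_i^*$ for $i\in M$, and $\varepsilon_i=\eta_i$ otherwise. We check that every such sequence satisfies Assumption A.

Part (i) is clear. For (ii), let $\bar A_i$ equal $\beta+\alpha b$ for $i\in M$, and $\beta+\alpha\eta_i$ otherwise. Then $A_i\leq\bar A_i$, and $\E[\log\bar A_i]<0$ by (\ref{eq:delta2}).

For (iii), suppose that $e'\Omega_Se=0$ for some $e=(e_1,e_2,e_3)'$. Then $Q_i=e'\partial\psi_i(\theta_0)$ vanishes a.s.\ at unmarked $i$. Moreover, $Q_{i+1}=e_1+e_2x_i+e_3\psi_i+\beta Q_i$. So, on the event $E$ that $0,1,2$ are all unmarked,
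\[
e_1+(e_2\eta_0+e_3)\psi_0=0,\qquad e_1+(e_2\eta_1+e_3)\big(\omega+(\beta+\alpha\eta_0)\psi_0\big)=0.
\]
We have $\PP(E^c)\leq3\delta$. By (\ref{eq:delta1}), there is an $\F_{-1}$-event of positive probability on which both $E\cap\{\eta_0=a\}$ and $E\cap\{\eta_0=b\}$ have positive conditional probability given $\F_{-1}$. As $\psi_0$ is $\F_{-1}$-measurable, the first equation forces $e_2=0$. The second then forces $e_3=0$, and hence $e_1=0$.

If $\alpha+\beta>1$, the two additional properties in the theorem follow from $\vartheta>0$ and (\ref{eq:star}).

\step{Choice of the marks}We construct sets $\emptyset=M_0\subset M_1\subset\cdots$, where $M_r$ depends only on $\{\eta_i\}$ and $U_1,\ldots,U_r$. A superscript $(r)$ refers to the process marked by $M_r$. In particular, $\zeta_i^{(r)}$ is defined by (\ref{eq:WZ}) for that process. Let $\{w_r\}$ be a sequence of integers $w_r\geq w_0$ in which every such integer appears infinitely often.

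Given $M_{r-1}$, choose a prime $N_r>N_{r-1}$, where $N_0=1$, and put $d_r=\lceil N_r^{3/4}\rceil$ and $T_r=a\omega d_r^2/4$. We take $N_r$ so large that:

\smallskip
\begin{tabular}{ll}
(a) & $d_r/N_r\leq\delta2^{-r}/N_{r-1}$,\\
(b) & $\PP(t^{(r-1)}_{N_r}>T_r/r)\leq1/r$,\\
(c) & $N_r^{-1/2}Z^{(r-1)}_{\lfloor N_r\cdot\rfloor}$ is within Prokhorov distance $1/r$ of $B$ on $D[0,1]$.
\end{tabular}

\smallskip\noindent
Split $\mathbb Z$ into cycles $\{c+1,\ldots,c+N_r\}$, $c\in-U_r+N_r\mathbb Z$. In each cycle, form
\[
B_r^c(u)=N_r^{-1/2}\sum_{i=c+1}^{c+\lfloor N_ru\rfloor}\zeta_i^{(r-1)},\qquad0\leq u\leq1.
\]
If $\tau=\tau_{w_r}(B_r^c)$ is finite, mark the $d_r$ indices that follow $c+\lfloor N_r\tau\rfloor$. They lie in the same cycle, since $\tau\leq5/8$ and $d_r/N_r\leq\delta$. We call these the marks of level $r$, and add them to $M_{r-1}$ to obtain $M_r$. The marks are stationary and predictable, and (a) gives $\PP(0\in M_r)\leq\delta$.

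Requirements (a) and (c) hold for large $N_r$, the latter by the FCLT. For (b), note that any $n$ consecutive integers contain at most $\delta n+C_r$ elements of $M_{r-1}$, where $C_r=2\sum_{s<r}d_s$. The conditional mean $\mu_i=\E[(A_i^{(r-1)})^{3/4}|\F_{i-1}]$ equals $\kappa_0$ at unmarked indices and is at most $\Lambda$ at marked ones. Since $\prod_{i=1}^n\big((A_i^{(r-1)})^{3/4}/\mu_i\big)$ has mean one,
\[
\E\Big[\prod_{i=1}^n(A_i^{(r-1)})^{3/4}\Big]\leq\kappa_0^n(\Lambda/\kappa_0)^{\delta n+C_r}.
\]
This is summable in $n$ by (\ref{eq:delta1}). By (\ref{eq:series}) and subadditivity, $\E[(x_i^{(r-1)})^{3/4}]<\infty$, and so $t_N^{(r-1)}=O_p(N^{4/3})$. As $T_r$ is of order $N_r^{3/2}$, (b) holds for large $N_r$.

\step{The final process}Let $M=\bigcup_rM_r$. From now on, symbols without a superscript refer to the process marked by $M$, which satisfies Assumption A. For each $i$, $\varepsilon_i^{(r)}=\varepsilon_i$ for all large $r$. The series (\ref{eq:series}) for $\psi_i^{(r)}$ is dominated termwise by the convergent series formed from $\{\bar A_i\}$. Hence $\psi_i^{(r)}\to\psi_i$ a.s. Next,
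\[
D_i=\psi_i^{-1}\sum_{j\geq1}\beta^{j-1}(1,x_{i-j},\psi_{i-j})'.
\]
Because $\psi_i\geq(\beta+\alpha a)^j\psi_{i-j}$, the $j$th term is bounded by $C(\beta/(\beta+\alpha a))^j$. The same bound holds for every $D_i^{(r)}$. So $D_i^{(r)}\to D_i$ boundedly, the matrices in (\ref{eq:WZ}) converge, and $\E\|\zeta_i^{(r)}-\zeta_i\|^2\to0$. All the $\zeta_i^{(r)}$ are martingale differences for the same filtration, so Doob's inequality gives
\begin{equation}\label{eq:doob}
\max_{n\leq N_r}\|Z_n-Z_n^{(r-1)}\|=o_p(N_r^{1/2})\qquad\text{as }r\to\infty.
\end{equation}

\step{The sample size at $T_r$}Fix an integer $w\geq w_0$, and let $r\to\infty$ through the indices with $w_r=w$. Consider the cycle with $c=-U_r$, which contains the index $1$. Write
\[
B_r=B_r^c,\qquad V_r=U_r/N_r,\qquad \tau_r=\tau_w(B_r),\qquad n_r=\lfloor N_r\tau_r\rfloor-U_r.
\]
We work on the event $\Gamma_r=\{V_r<\tau_r<\infty\}$, where $0\leq n_r\leq N_r-d_r$, and disregard events whose probability tends to zero.

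There is no mark of level $r$ in $\{1,\ldots,n_r\}$. By (a), the probability of a mark of higher level in $\{1,\ldots,N_r\}$ is at most $N_r\sum_{s>r}d_s/N_s\leq\delta2^{-r}$. So $\varepsilon_i=\varepsilon_i^{(r-1)}$ for $1\leq i\leq n_r$. Induction on $i$ then gives $\psi_i\leq(\psi_1/\omega)\psi_i^{(r-1)}$ for these $i$. By (b), and since $\psi_1$ is a finite variable that does not depend on $r$,
\[
t_{n_r}\leq(\psi_1/\omega)\,t^{(r-1)}_{N_r}\leq T_r .
\]
On the other hand, $\Gamma_r\cap\{n_r=n\}\in\F_n$, and the $d_r$ indices after $n_r$ are marked. Their innovations are therefore fresh copies of $\eta_i^*$, and (S) gives $t_{n_r+d_r}>T_r$. Thus $n_r\leq n(T_r)<n_r+d_r$. Using $d_r/N_r\to0$, (c) and (\ref{eq:doob}), we conclude that on $\Gamma_r$,
\begin{equation}\label{eq:stall}
\frac{n(T_r)}{N_r}=\tau_r-V_r+o_p(1),\qquad \frac{Z_{n(T_r)}}{N_r^{1/2}}=B_r(\tau_r)-B_r(V_r)+o_p(1).
\end{equation}

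\step{Conclusion}The process marked by $M_{r-1}$ is stationary and independent of $U_r$. Hence $B_r$ is independent of $V_r$ and has the law appearing in (c), so $(B_r,V_r)\overset{w}{\to}(B,V)$. The map $\tau_w$ is defined by finitely many strict inequalities, and is locally constant at almost every Brownian path. By (\ref{eq:WZ}), (\ref{eq:stall}), the portmanteau theorem and Lemma \ref{lem:rule},
\[
\liminf_{r\to\infty,\ w_r=w}\PP(W_{T_r}>w)\geq c\,\PP(\chi^2_{k+4}>w).
\]
For arbitrary $w>0$, apply this at $\bar w=\lceil w\vee w_0\rceil$. The ratio $\PP(\chi^2_{k+4}>\bar w)/\PP(\chi^2_{k+4}>w)$ is bounded below by a positive constant that depends only on $k$, and the theorem follows. \hfill$\square$

\end{document}
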